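# A SHORT PROOF OF THE MAXIMUM PRINCIPLE WITH AN INITIAL TRANSVERSALITY CONDITION IN INFINITE HORIZON OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an infinite horizon optimal control problem with nonnegative running cost, whose data are measurable in time and control, locally integrably bounded, and locally Lipschitz in the state. Cannarsa and Frankowska proved that, if the value function $V(t_0,\cdot)$ is continuous near the initial point, then every optimal pair satisfies a possibly abnormal maximum principle whose initial co-state is given by a limiting or horizontal supergradient of $V(t_0,\cdot)$. Their argument invokes the nonsmooth maximum principle with endpoint constraints. We give a direct proof that uses no earlier maximum principle, no variational principle, no fixed point theorem and no relaxation. Short supplements recover their extension to upper semicontinuous minorants of $V(t_0,\cdot)$, where Ekeland's principle is used, and their sensitivity relation in the state variable when $V$ is locally Lipschitz in that variable and the dynamics has linear growth.

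**Keywords.** Infinite horizon problem, value function, nonsmooth maximum principle, transversality condition, almost minimizer.

## 1. Introduction

Many models of optimal growth lead to the problem

$$V(t_0,x_0)=\inf\int_{t_0}^\infty L(t,x(t),u(t))\,dt, \tag{1.1}$$

where $L\ge 0$ and the infimum is taken over the trajectory-control pairs of

$$x'(t)=f(t,x(t),u(t)),\quad u(t)\in U(t)\quad\text{a.e.} \tag{1.2}$$

satisfying $x(t_0)=x_0$. Halkin [10] showed that the maximum principle for such a problem may be abnormal and that the co-state need not vanish at infinity. One remedy, used by Aubin and Clarke [1] for discounted problems, is to impose a condition at the initial time by means of the value function.

Cannarsa and Frankowska [2, Theorem 5.1] obtained such a condition for general Lipschitz data, assuming of $V$ only that $V(t_0,\cdot)$ is continuous near $x_0$. They apply the nonsmooth maximum principle [17, Theorem 6.2.1] to a sequence of finite horizon problems with constraints at both ends, and then pass to the limit in three separate cases. The substance of their proof thus lies in the quoted theorem. Several routes to results of that kind are known.

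1. Clarke's proof [4, 5] and the proof in [17] go through necessary conditions for differential inclusions, which in turn rest on variational principles.
2. Ioffe [11] gives a shorter route. It combines an alternative derived from Ekeland's principle, relaxation, exact penalization, and subdifferential calculus in function spaces.
3. Warga [18] approximates Lipschitz data by smooth ones; see also Shvartsman [16].
4. For data that are smooth in the state, there are short proofs by packets of needle variations and a finite dimensional multiplier rule [7, 12]. They do not cover the present setting.

The purpose of this note is to show that the theorem of Cannarsa and Frankowska needs none of these results. Run the system backward from a point of the optimal trajectory, recording the cost as an extra coordinate. The points reached at time $t_0$ lie on or above the graph of $V(t_0,\cdot)$. Since this function is continuous, they are locally at a *positive distance* from its hypograph once the latter is slightly lowered. This gap survives smoothing of the data, and across it the distance function has a uniform quadratic upper bound.

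Now take any control that minimizes the distance, plus a small penalty, to within $N^{-2}$. Modify it on each of $N$ subintervals in turn and add the resulting inequalities. This yields the maximality condition up to the penalty and an error $O(1/N)$, so no exact minimizer has to be produced. The co-state starts from a unit normal to the hypograph, and a single limit gives the normal and the abnormal case together.

The ingredients have earlier sources. The backward comparison with $V(t_0,\cdot)$ is from [2], and smoothing is Warga's device. The distance to a displaced target is used by Clarke [4] and Mordukhovich [14], and the metric on controls is Ekeland's [8]. Lemma 4.1 rests on the classical increment formula of Rozonoer [15]. It is akin to the descent estimates of Mayne and Polak [13] and to the approximate maximum principles of [8, 9]. The contribution here is the way these are combined, with the gap taking the place of the variational principle. The statements about $V$ are those of [2]. Its other results (relaxation, Fréchet sensitivity, Hamiltonian inclusions, behaviour at infinity) are not treated.

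Section 2 fixes notation. Section 3 introduces the backward system and Section 4 proves an approximate maximum principle for it. The main theorem is stated and proved in Section 5. Section 6 contains supplements on which that proof does not depend.

## 2. Notions and Tools from Non-Smooth Analysis

We write $B(x,r)$ for a closed ball, $\|\cdot\|$ for the supremum norm, and $d_K$ for the distance to a set $K$. Let $T_K(x)^-$ be the negative polar of the contingent cone to $K$ at $x$. The limiting normal cone $N^L_K(x)$ consists of all limits of vectors $q_k\in T_K(x_k)^-$ with $x_k\in K$ and $x_k\to x$. If $A\in K$ is a point of $K$ nearest to $Y$, then $2\langle Y-A,A'-A\rangle\le|A'-A|^2$ for all $A'\in K$. Hence

$$Y-A\in T_K(A)^-. \tag{2.1}$$

For a function $\Phi$ with hypograph $hyp(\Phi)$, the sets of limiting and of horizontal limiting supergradients are, as in [2],

$$\partial^{L,+}\Phi(x)=\{q:(-q,1)\in N^L_{hyp(\Phi)}(x,\Phi(x))\},\qquad \partial^{\infty,+}\Phi(x)=\{q:(-q,0)\in N^L_{hyp(\Phi)}(x,\Phi(x))\}.$$

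For a locally Lipschitz function $h$, set

$$h^\circ(x;e)=\limsup_{y\to x,\ s\to0+}\frac{h(y+se)-h(y)}{s},\qquad \partial h(x)=\{q:\langle q,e\rangle\le h^\circ(x;e)\ \ \forall e\}.$$

The function $h^\circ(x;\cdot)$ is Lipschitz. For vector valued maps, $\partial$ denotes Clarke's generalized Jacobian.

Apart from basic real analysis, the main proof uses two facts.

**(F1)** If $\mathcal G\subset\mathbb R_+\times\mathbb R^m$ is Lebesgue-Borel measurable, then its projection on $\mathbb R_+$ is Lebesgue measurable, and there is a Lebesgue measurable function $v$ on this projection with $(t,v(t))\in\mathcal G$ [3, Theorems III.22 and III.23].

**(F2)** If $g:\mathbb R^n\to\mathbb R^n$ and $\ell:\mathbb R^n\to\mathbb R$ are Lipschitz near $x$, then $\partial(\langle p,g\rangle-\lambda\ell)(x)\subset\partial g(x)^*p-\lambda\,\partial\ell(x)$ for all $p\in\mathbb R^n$ and $\lambda\in\mathbb R$ [5, Section 2.3 and Theorem 2.6.6].

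## 3. Value Function and the Backward System

Let $f$ and $L$ be defined on $\mathbb R_+\times\mathbb R^n\times\mathbb R^m$, with values in $\mathbb R^n$ and $\mathbb R$. The following assumptions are in force throughout.

**Assumptions (H):**

i) *$U:\mathbb R_+\rightsquigarrow\mathbb R^m$ is Lebesgue measurable with closed nonempty values, and $(f,L)(\cdot,x,\cdot)$ is Lebesgue-Borel measurable for every $x$;*

ii) *for every $R>0$ there is a locally integrable $\gamma_R$ such that, for a.e. $t$ and all $u\in U(t)$, the map $(f,L)(t,\cdot,u)$ is bounded by $\gamma_R(t)$ and $\gamma_R(t)$-Lipschitz on $B(0,R)$.*

They follow from the assumptions (H1) i)–v) and (H2) of [2, Theorem 5.1]. We require $L\ge0$ only in statements that involve $V$. A control is a measurable selection of $U$, and trajectories are locally absolutely continuous. A pair is optimal at $(t_0,x_0)$ if $V(t_0,x_0)$ is finite and the pair attains the infimum in (1.1).

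Fix a trajectory-control pair $(\bar x,\bar u)$ on $[t_0,+\infty[$ with $\bar x(t_0)=x_0$. We say that a real function $\Phi$, defined near $x_0$, *supports* $(\bar x,\bar u)$ if for every $T>t_0$ there is $r\in\,]0,1]$ such that

$$\Phi(x(t_0))-\Phi(x_0)\le\int_{t_0}^T\big[L(t,x(t),u(t))-L(t,\bar x(t),\bar u(t))\big]\,dt \tag{3.1}$$

for all trajectory-control pairs on $[t_0,T]$ with $x(T)=\bar x(T)$ and $\|x-\bar x\|\le r$.

**Lemma 3.1.** *Let $(\bar x,\bar u)$ be optimal at $(t_0,x_0)$. If $\Phi\le V(t_0,\cdot)$ near $x_0$, with equality at $x_0$, then $\Phi$ supports $(\bar x,\bar u)$.*

*Proof.* Continue $(x,u)$ by $(\bar x,\bar u)$ after time $T$. For small $r$ this gives

$$\Phi(x(t_0))\le V(t_0,x(t_0))\le\int_{t_0}^TL(t,x,u)\,dt+\int_T^\infty L(t,\bar x,\bar u)\,dt.$$

Subtract the finite number $\Phi(x_0)=\int_{t_0}^\infty L(t,\bar x,\bar u)\,dt$. □

We next center the system at $(\bar x,\bar u)$. Let $\pi$ be the projection of $\mathbb R^n$ onto $B(0,1)$. For $X=(y,z)\in\mathbb R^n\times\mathbb R$ define

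$$F(t,X,u)=\Big(f(t,\bar x(t)+\pi y,u)-f(t,\bar x(t),\bar u(t)),\ \ L(t,\bar x(t),\bar u(t))-L(t,\bar x(t)+\pi y,u)\Big).$$

Then $F$ is independent of $z$ and $F(t,0,\bar u(t))=0$. By (H), after discarding a null set of times, there is a locally integrable $\gamma\ge1$ such that $F(t,\cdot,u)$ is bounded by $\gamma(t)$ and $\gamma(t)$-Lipschitz on $\mathbb R^{n+1}$ for all $u\in U(t)$. Approximating $\bar x$ by step functions shows that $F(\cdot,X,\cdot)$ is Lebesgue-Borel measurable on the graph of $U$.

Fix a smooth probability density $\chi$ supported in the unit ball of $\mathbb R^{n+1}$. Put $F_0=F$ and, for $\varepsilon>0$,

$$F_\varepsilon(t,X,u)=\int F(t,X-\varepsilon\xi,u)\chi(\xi)\,d\xi .$$

This map is smooth in $X$ and independent of $z$. For a constant $c_0$ depending only on $\chi$,

$$|F_\varepsilon|\le\gamma,\qquad |D_XF_\varepsilon|\le\gamma,\qquad |F_\varepsilon-F|\le\varepsilon\gamma,\qquad D_XF_\varepsilon\text{ is }(c_0\gamma/\varepsilon)\text{-Lipschitz in }X. \tag{3.2}$$

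Given $T>t_0$, $\varepsilon\ge0$ and a control $u$, let $X^\varepsilon_u$ be the solution on $[t_0,T]$ of

$$X'=F_\varepsilon(t,X,u(t)),\qquad X(T)=0.$$

In particular $X^0_{\bar u}=0$. Set

$$\Gamma=\int_{t_0}^T\gamma\,dt,\qquad C=(2+\Gamma)e^\Gamma,\qquad \rho(u,v)=\int_{\{t\in[t_0,T]\,:\,u(t)\ne v(t)\}}\gamma\,dt.$$

Gronwall's lemma gives

$$\|X^\varepsilon_u-X^\varepsilon_v\|\le C\rho(u,v),\qquad \|X^\varepsilon_u-X^0_u\|\le C\varepsilon. \tag{3.3}$$

Suppose that $\Phi$ supports $(\bar x,\bar u)$, let $r$ be as in (3.1), and put $\varphi(y)=\Phi(x_0+y)-\Phi(x_0)$. If $X^0_u=(y,z)$ satisfies $\|X_u^0\|\le r$, then $(\bar x+y,u)$ solves (1.2) and $z(t_0)$ is the right-hand side of (3.1). Therefore

$$\|X^0_u\|\le r\ \Longrightarrow\ X^0_u(t_0)\in E:=\{(y,z)\in B(0,r): z\ge\varphi(y)\}. \tag{3.4}$$

## 4. Maximum Principle for Almost Minimizers

In this section $T>t_0$ is fixed. We often omit the argument $t$.

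**Lemma 4.1.** *Let $\varepsilon,\delta,\alpha>0$, let $K\subset\mathbb R^{n+1}$ be closed and nonempty, and let $\tilde u$ be a control. Define*

$$J(u)=d_K(X^\varepsilon_u(t_0))+\delta\rho(u,\tilde u).$$

*There is a constant $M$, depending only on $c_0,\Gamma,\varepsilon,\alpha$, with the following property. Suppose that $J(u)\le\inf J+N^{-2}$ for an integer $N\ge1$, and that $X=X^\varepsilon_u$ satisfies $d_K(X(t_0))\ge\alpha$. Let $A$ be a point of $K$ nearest to $X(t_0)$, and let $Q$ solve*

$$-Q'=D_XF_\varepsilon(t,X,u)^*Q \tag{4.1}$$

*with $Q(t_0)=(X(t_0)-A)/|X(t_0)-A|$. Then, for every control $v$,*

$$\int_{t_0}^T\langle Q,F_\varepsilon(t,X,v)-F_\varepsilon(t,X,u)\rangle\,dt\le\delta\Gamma+\frac MN. \tag{4.2}$$

*Proof.* Denote the integrand in (4.2) by $G$. The constants implicit in $O(\cdot)$ below depend only on $c_0,\Gamma,\varepsilon,\alpha$. Note that $\|Q\|\le e^\Gamma$.

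Divide $[t_0,T]$ into $N$ intervals, on each of which $\gamma$ has integral $\Gamma/N$. For one of them, $I$, let $u_I$ equal $v$ on $I$ and $u$ elsewhere, and put $\Delta=X^\varepsilon_{u_I}-X$. By (3.3), $\|\Delta\|\le C\Gamma/N$. By (4.1),

$$\frac d{dt}\langle Q,\Delta\rangle=\mathbf 1_I\,G+\langle Q,\mathcal R\rangle,\qquad \mathcal R:=F_\varepsilon(t,X+\Delta,u_I)-F_\varepsilon(t,X,u_I)-D_XF_\varepsilon(t,X,u)\Delta .$$

From (3.2), $|\mathcal R|\le2\gamma|\Delta|$ on $I$ and $|\mathcal R|\le c_0\gamma|\Delta|^2/\varepsilon$ outside $I$. Thus $\int_{t_0}^T|\mathcal R|\,dt=O(N^{-2})$. Since $\Delta(T)=0$,

$$\langle Q(t_0),\Delta(t_0)\rangle=-\int_IG\,dt+O(N^{-2}).$$

The inequality $2|a|\,|a+b|\le|a|^2+|a+b|^2$, applied to $a=X(t_0)-A$ and $b=\Delta(t_0)$, gives

$$d_K(X(t_0)+\Delta(t_0))\le|a+b|\le d_K(X(t_0))+\langle Q(t_0),\Delta(t_0)\rangle+\frac{|\Delta(t_0)|^2}{2\alpha}.$$

Moreover $\rho(u_I,\tilde u)\le\rho(u,\tilde u)+\Gamma/N$. Consequently

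$$-N^{-2}\le J(u_I)-J(u)\le-\int_IG\,dt+\frac{\delta\Gamma}N+O(N^{-2}).$$

Summing over the $N$ intervals yields (4.2). □

**Proposition 4.2.** *Suppose that $\Phi$ supports $(\bar x,\bar u)$ and is continuous near $x_0$. For every $\eta>0$ there exist $\varepsilon\in\,]0,\eta]$, a control $u$, absolutely continuous functions $X,Q$ on $[t_0,T]$, and a point $Z\in hyp(\varphi)$ such that*

a) *$\rho(u,\bar u)$, $\|X\|$ and $|Z|$ are at most $\eta$;*

b) *$Q$ solves (4.1), and $Q(t_0)$ is a unit vector in $T_{hyp(\varphi)}(Z)^-$;*

c) *the integral in (4.2) is at most $\eta$ for every control $v$.*

*Proof.* Choose $r$ so that (3.4) holds and $\varphi$ is continuous on $B(0,r)$. For $0<\delta\le r/(2C)$ consider the lowered hypograph

$$K=\{(y,z):|y|\le r,\ z\le\varphi(y)-\delta^2\}.$$

The set $K$ is closed, $E$ is compact, and they are disjoint. Let $2\alpha>0$ be the distance between them. Since $0\in E$ and $(0,-\delta^2)\in K$, we have $2\alpha\le d_K(0)\le\delta^2$.

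Put $\varepsilon=\alpha/C$, and let $J$ and $M$ be as in Lemma 4.1 with $\tilde u=\bar u$. Choose $N$ with $N^{-2}\le\alpha$ and $M/N\le\delta$. Then choose any $u$ with $J(u)\le\inf J+N^{-2}$, and set $X=X_u^\varepsilon$. By (3.3),

$$J(u)\le J(\bar u)+\alpha\le\delta^2+C\varepsilon+\alpha\le2\delta^2 .$$

In particular $\rho(u,\bar u)\le2\delta$, so that $\|X^0_u\|\le2C\delta\le r$. By (3.4), $X^0_u(t_0)\in E$, and hence $d_K(X(t_0))\ge2\alpha-C\varepsilon=\alpha$. We have shown that

$$\rho(u,\bar u)\le2\delta,\qquad \alpha\le d_K(X(t_0))\le2\delta^2. \tag{4.3}$$

Lemma 4.1 now provides $A$ and $Q$ for which the integral in (4.2) is at most $(\Gamma+1)\delta$. The point $Z=A+(0,\delta^2)$ belongs to $hyp(\varphi)$, and

$$\varepsilon\le\delta^2,\qquad \|X\|\le2C\delta+\delta^2,\qquad |Z|\le2C\delta+4\delta^2 .$$

For $\delta$ small enough, a) and c) follow and $|Z|<r$. Then $K+(0,\delta^2)$ coincides with $hyp(\varphi)$ near $Z$, and b) follows from (2.1). □

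## 5. Maximum Principle and Transversality for Continuous Value Function

For $\lambda\ge0$ and a locally absolutely continuous $p:[t_0,+\infty[\,\to\mathbb R^n$, consider the adjoint inclusion

$$-p'(t)\in\partial_xf(t,\bar x(t),\bar u(t))^*p(t)-\lambda\,\partial_xL(t,\bar x(t),\bar u(t))\quad\text{a.e.} \tag{5.1}$$

and the maximality condition

$$\langle p(t),f(t,\bar x(t),\bar u(t))\rangle-\lambda L(t,\bar x(t),\bar u(t))=\max_{u\in U(t)}\big(\langle p(t),f(t,\bar x(t),u)\rangle-\lambda L(t,\bar x(t),u)\big)\quad\text{a.e.} \tag{5.2}$$

**Theorem 5.1** (Cannarsa and Frankowska)**.** *Assume (H) and $L\ge0$. Let $(\bar x,\bar u)$ be optimal at $(t_0,x_0)$, and let $V(t_0,\cdot)$ be continuous on a neighborhood of $x_0$. Then at least one of the following holds:*

i) *there is $p$ satisfying (5.1), (5.2) with $\lambda=1$ and $-p(t_0)\in\partial_x^{L,+}V(t_0,x_0)$;*

ii) *there is a nowhere vanishing $p$ satisfying (5.1), (5.2) with $\lambda=0$ and $-p(t_0)\in\partial_x^{\infty,+}V(t_0,x_0)$.*

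By Lemma 3.1, this is the case $\Phi=V(t_0,\cdot)$ of the next statement, in which $L$ may have any sign.

**Theorem 5.2.** *Assume (H). If $\Phi$ supports $(\bar x,\bar u)$ and is continuous near $x_0$, then there are $\lambda\in\{0,1\}$ and $p$ satisfying (5.1), (5.2), such that $(p(t),\lambda)\neq0$ for all $t\ge t_0$ and*

$$(p(t_0),\lambda)\in N^L_{hyp(\Phi)}(x_0,\Phi(x_0)). \tag{5.3}$$

*Proof.* Apply Proposition 4.2 with $T=t_0+k$ and $\eta=2^{-k}$ to obtain $\varepsilon_k,u_k,X_k,Z_k$ and $Q_k=(p_k,\lambda_k)$. Each $\lambda_k$ is constant, because $F_{\varepsilon_k}$ is independent of $z$. Also $\lambda_k\ge0$, because $(0,-1)$ is tangent to a hypograph at each of its points. Since $\gamma\ge1$, a) and the Borel-Cantelli lemma show that, for a.e. $t$,

$$u_k(t)=\bar u(t)\quad\text{for all large }k. \tag{5.4}$$

From $|Q_k(t_0)|=1$ and $|Q_k'|\le\gamma|Q_k|$ we get

$$e^{-\int_{t_0}^t\gamma}\le|Q_k(t)|\le e^{\int_{t_0}^t\gamma}.$$

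On every bounded interval the $Q_k'$ therefore have a common integrable bound. By Ascoli's theorem, a subsequence of $Q_k$, not relabelled, converges locally uniformly to a locally absolutely continuous, nowhere vanishing $Q=(p,\lambda)$ with $\lambda\ge0$. As $Z_k\to0$, property b) gives (5.3).

*Maximality condition.* Fix a control $v$ and $S>t_0$. Apply c) to the control equal to $v$ on $[t_0,S]$ and to $u_k$ afterwards. By a), (3.2), (5.4) and dominated convergence,

$$\int_{t_0}^S\langle Q(t),F(t,0,v(t))\rangle\,dt\le0. \tag{5.5}$$

Suppose that the set $\{(t,u):t\ge t_0,\ u\in U(t),\ \langle Q(t),F(t,0,u)\rangle>0\}$ has a projection of positive measure. A selection given by (F1), extended by $\bar u$, then violates (5.5) for large $S$. Hence, for a.e. $t$, $\langle Q(t),F(t,0,u)\rangle\le0$ for all $u\in U(t)$. This is (5.2).

*Adjoint inclusion.* Let $h_t(x)=\langle p(t),f(t,x,\bar u(t))\rangle-\lambda L(t,x,\bar u(t))$ and fix $e\in\mathbb R^n$. By (4.1) and (5.4), for a.e. $t$ and all large $k$,

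$$\langle-p_k'(t),e\rangle=\big\langle Q_k(t),D_XF_{\varepsilon_k}(t,X_k(t),\bar u(t))(e,0)\big\rangle .$$

Replacing $Q_k(t)$ by $Q(t)$ changes the right-hand side by at most $\gamma(t)|e|\,|Q_k(t)-Q(t)|$, which tends to zero. By the definition of $F_{\varepsilon_k}$, the new expression is the limit, as $s\to0+$, of averages of the quotients $(h_t(x+se)-h_t(x))/s$ over points $x\in B(\bar x(t),2^{1-k})$. Thus

$$\mu_e(t):=\limsup_{k\to\infty}\langle-p_k'(t),e\rangle\le h_t^\circ(\bar x(t);e)\quad\text{a.e.}$$

Fatou's lemma gives $\langle p(s)-p(s'),e\rangle\le\int_s^{s'}\mu_e\,dt$ whenever $t_0\le s<s'$. Differentiating, we obtain

$$\langle-p'(t),e\rangle\le\mu_e(t)\le h_t^\circ(\bar x(t);e)\quad\text{a.e.}$$

Letting $e$ range over a countable dense set shows that $-p'(t)\in\partial h_t(\bar x(t))$ a.e. Now (F2) gives (5.1).

Finally, if $\lambda>0$, divide $(p,\lambda)$ by $\lambda$. □

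This completes the proof of the main theorem.

## 6. Semicontinuous Minorants and Locally Lipschitz Value Function

If $\Phi$ is Lipschitz near $x_0$ with constant $\kappa$, then all vectors $(e,-\kappa|e|)$ are tangent to its hypograph at points near $(x_0,\Phi(x_0))$. Hence (5.3) gives $|p(t_0)|\le\kappa\lambda$, and so $\lambda=1$. The choice $\Phi(x)=V(t_0,x_0)-\kappa|x-x_0|$ recovers the normal maximum principle for calm problems [2, Theorem 5.4].

When $\Phi$ is only upper semicontinuous, the gap between $E$ and $K$ may close, and here we do use Ekeland's principle. Together with Lemma 3.1, the next result gives [2, Remark 5.2].

**Theorem 6.1.** *Theorem 5.2 remains true if $\Phi$ is only upper semicontinuous near $x_0$.*

*Proof.* Continuity served only to obtain (4.3). Take $r,\delta,K$ as in the proof of Proposition 4.2, now with $\varphi$ upper semicontinuous on $B(0,r)$. The set $K$ is still closed and disjoint from $E$.

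Controls on $[t_0,T]$, identified when equal a.e., form a complete metric space under $\rho$. Indeed, a sequence with summable consecutive distances is eventually constant at a.e. $t$. The function $D(u)=d_K(X^0_u(t_0))$ is continuous and nonnegative, and $D(\bar u)\le\delta^2$. Ekeland's principle [8] then gives a control $\tilde u$ such that

$$\rho(\tilde u,\bar u)\le\delta,\qquad D(\tilde u)\le\delta^2,\qquad D(\tilde u)\le D(u)+\delta\rho(u,\tilde u)\quad\text{for all }u.$$

By (3.3) and (3.4), $2\alpha:=D(\tilde u)>0$. Define $J$ as in Lemma 4.1, with this $\tilde u$ and with $2\delta$ in place of $\delta$. If $J(u)\le\inf J+N^{-2}$, then

$$2\alpha-C\varepsilon+\delta\rho(u,\tilde u)\le J(u)\le2\alpha+C\varepsilon+N^{-2}.$$

Thus $\rho(u,\tilde u)\le(2C\varepsilon+N^{-2})/\delta$. Also, by (3.3),

$$|d_K(X^\varepsilon_u(t_0))-2\alpha|\le C\varepsilon+C\rho(u,\tilde u).$$

Fix $\varepsilon\le\alpha/C$ small enough, and then $N$ large enough, so that (4.3) holds and $M/N\le\delta$. The rest of the argument is unchanged, with $(2\Gamma+1)\delta$ in place of $(\Gamma+1)\delta$. □

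We end with the maximum principle and sensitivity relation of [2, Theorem 6.1]. The idea of adding a control that perturbs the velocity is due to Clarke and Vinter [6].

**Theorem 6.2.** *Assume (H), $L\ge0$, and $|f(t,x,u)|\le c(t)|x|+\theta(t)$ for $u\in U(t)$, with $c,\theta$ locally integrable. Suppose that $V(T,\cdot)$ is finite and locally Lipschitz for all large $T$. If $(\bar x,\bar u)$ is optimal at $(t_0,x_0)$, then case i) of Theorem 5.1 holds with a co-state that also satisfies*

$$-p(t)\in\partial_xV(t,\bar x(t))\quad\text{for a.e. }t>t_0 .$$

*Proof.* For $t\le s$, dynamic programming expresses $V(t,x)$ as the infimum of $\int_t^sL+V(s,x(s))$ over the pairs starting at $(t,x)$. Taking $s$ large and using Gronwall's lemma, we see that $V(t,\cdot)$ is Lipschitz on bounded sets, uniformly for bounded $t$. The same identity then bounds $|V(s,x)-V(t,x)|$, on bounded sets, by the integral over $[t,s]$ of a fixed integrable function. Hence $V$ is continuous, and is absolutely continuous along absolutely continuous arcs.

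Choose a positive nondecreasing $\Lambda$ such that $V(t,\cdot)$ is $\Lambda(t)$-Lipschitz on $B(\bar x(t),3)$. For $|w|\le1$ define

$$\sigma(t,x,w)=\sup_{y\in B(\bar x(t),2),\ 0<s\le1}\Big(\frac{V(t,y-sw)-V(t,y)}s-2\Lambda(t)|y-x|\Big).$$

This function is measurable, since the supremum can be taken over countably many pairs $(y-\bar x(t),s)$. It is $2\Lambda(t)$-Lipschitz in $x$ and satisfies $|\sigma(t,\bar x(t),w)|\le\Lambda(t)$. Moreover $\sigma(t,x,0)=0$ for $x\in B(\bar x(t),2)$. The enlarged system with controls $(u,w)\in U(t)\times B(0,1)$, dynamics $f+w$ and running cost $L+\sigma$ therefore satisfies (H).

We claim that $V(t_0,\cdot)$ supports its pair $(\bar x,(\bar u,0))$. Let $(x,(u,w))$ be a pair on $[t_0,T]$ with $\|x-\bar x\|\le1$ and $x(T)=\bar x(T)$, and set $\psi(t)=V(t,x(t))$. Let $t<T$ be a Lebesgue point of $w$ and of $L(\cdot,x(\cdot),u(\cdot))$ at which $\psi$ is differentiable. For small $s>0$, let $\xi$ solve (1.2) with control $u$ and $\xi(t+s)=x(t+s)$. Then $\xi-x=O(s)$ on $[t,t+s]$, and $\xi(t)=x(t)+sw(t)+o(s)$. Taking $y=x(t)+sw(t)$ in the definition of $\sigma$, and then using dynamic programming along $\xi$, we get

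$$\psi(t)\le V(t,\xi(t))+s\,\sigma(t,x(t),w(t))+o(s)\le\psi(t+s)+s\big[L(t,x(t),u(t))+\sigma(t,x(t),w(t))\big]+o(s).$$

Thus $-\psi'\le L+\sigma$ a.e. Integrating and subtracting $V(t_0,x_0)=V(T,\bar x(T))+\int_{t_0}^TL(t,\bar x,\bar u)\,dt$ proves the claim.

Apply Theorem 5.2 to the enlarged system. Since $V(t_0,\cdot)$ is Lipschitz near $x_0$, we have $\lambda=1$. The adjoint inclusion is still (5.1), and the maximality condition with $w=0$ is (5.2). With $u=\bar u(t)$ it gives, for a.e. $t$,

$$\langle p(t),w\rangle\le\sigma(t,\bar x(t),w)\quad\text{for all }|w|\le1 .$$

In the supremum defining the right-hand side, points with $|y-\bar x(t)|>|w|$ contribute less than $-\Lambda(t)|w|$, while $y=\bar x(t)$ contributes at least that much. Such points may be omitted. Take $w=-\tau e$, divide by $\tau$ and let $\tau\to0+$. We obtain $\langle-p(t),e\rangle\le V(t,\cdot)^\circ(\bar x(t);e)$ for every $e$, which is the required inclusion. □
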